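# Large deviations of the extreme Jacobi eigenvalues by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramli, Katzav and Pérez Castillo used the Coulomb gas method to compute the joint distribution of the extreme eigenvalues of large Jacobi (MANOVA) matrices, the spectral density between two hard walls, and the four associated rate functions. We give a short self-contained proof of these formulas for every fixed $\beta>0$ and all finite limiting dimension ratios, square matrices included. The support of the density maximizes an explicit concave function of two variables. The partition function is then bounded above by completing a square and below by Jensen's inequality. The proof uses no large deviation principle, theory of equilibrium measures or table of integrals. For constant dimension ratios, the error in the logarithm of the joint distribution is $O(N)$.

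## 1. Introduction

The Jacobi ensemble is the classical random matrix model for comparing two sample covariance matrices. If $\mathcal W_1$ and $\mathcal W_2$ are independent $N\times N$ Wishart matrices with $M_1,M_2\ge N$ degrees of freedom, it describes the eigenvalues of $\mathcal W_1(\mathcal W_1+\mathcal W_2)^{-1}$. These lie in $[0,1]$, and the extreme ones serve as test statistics in multivariate analysis. Real, complex and quaternion entries give the Dyson indices $\beta=1,2,4$, and the eigenvalue law makes sense for every $\beta>0$.

When the three dimensions grow proportionally, the spectrum fills an interval $[\zeta_-,\zeta_+]$ [2]. Ramli, Katzav and Pérez Castillo [1] studied the probability $P_N(\zeta_1,\zeta_2)$ that all eigenvalues lie between two prescribed walls. Using the functional integral method of Dean and Majumdar [3], they obtained

$$\log P_N(\zeta_1,\zeta_2)=-\frac{\beta N^2}{2}\big[S(a,b)-S(\zeta_-,\zeta_+)\big]+O(N). \tag{1}$$

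Here $S$ is the explicit action (7) below, and $[a,b]$ is the support of the constrained spectral density. There are four cases, according to which walls are effective. Following Majumdar and Vergassola [4], they also found the rate functions, of speed $N$, for an extreme eigenvalue to lie outside $[\zeta_-,\zeta_+]$. Their derivation is heuristic.

Rigorous treatments have relied on general theory. Hiai and Petz [5] proved a large deviation principle for the empirical measure. Borot and Guionnet [6] obtained asymptotic expansions for off-critical one-cut models from loop equations. For the Jacobi deviations of speed $N$, see Forrester [7] and Ozeki [8].

The closest work is that of Wang and Zeng [9], who prove (1) with error $o(N^2)$. They develop large deviation bounds for potentials with boundary singularities, identify the minimizer through the theory of equilibrium measures [10] and a principal value formula, and evaluate the resulting integrals. They also treat varying $\beta$ and degenerate dimension ratios. Those regimes are outside the setting of [1], and we do not consider them.

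The purpose of this paper is to prove the results of [1] directly. We assume that $\beta>0$ and the walls are fixed, and that $M_1/N$ and $M_2/N$ have finite limits. Theorem 1 gives the constrained density and formula (1). The error is $O(N)$ when the ratios are within $O(1/N)$ of their limits, as in [1], and $o(N^2)$ in general. Theorem 2 gives the rate functions of speed $N$.

The simplification comes from a single inequality, (17), which bounds $\log|x-y|$ on the whole real line by a Fourier series adapted to $[a,b]$. Summing it over pairs of eigenvalues and completing a square bounds the energy of every configuration. The action, the concentration of the spectrum and the cost of an outlier all appear in that bound, so no variational problem over measures has to be solved.

Several ingredients are borrowed.

- The Chebyshev expansion of the logarithm is due to Haagerup. Garoufalidis and Popescu [11, Lemma 3.1] present it and use a damped version on a segment, and Cunden, Facchi, Ligabò and Vivo [12] apply it to hard walls. We extend the damped inequality beyond the segment and apply it to the $N$-particle energy.
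- The function that selects the support is the Mhaskar–Saff functional [10, Chapter IV].
- The form of the energy bound is familiar from the splitting formulas surveyed by Serfaty [13].
- The lower bound on the partition function combines two standard devices, quantile intervals [14] and Jensen's inequality [15].
- Section 5 is a conditional form of the argument of Ben Arous, Dembo and Guionnet [16], also used in [6, 8].

Everything needed from these sources is proved below.

Section 2 fixes notation, and Section 3 estimates the partition function. Section 4 separates the four cases and states the joint distribution. Section 5 treats the remaining rate functions, and Section 6 concludes. The appendix converts our expressions into those printed in [1].

## 2. Jacobi ensembles: notation and preliminaries

The unordered eigenvalues have a density on $[0,1]^N$ proportional to

$$\prod_{i=1}^N\lambda_i^{\frac\beta2(M_1-N+1)-1}(1-\lambda_i)^{\frac\beta2(M_2-N+1)-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta. \tag{2}$$

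Throughout, $\beta>0$ and $0\le\zeta_1<\zeta_2\le1$ are fixed. For $s=1,2$ we assume $M_s\ge N$ and $M_s/N\to1+\alpha_s$, with $0\le\alpha_s<\infty$. Put

$$\sigma=2+\alpha_1+\alpha_2,\qquad m_s=M_s-(1+\alpha_s)N,\qquad m=1+|m_1|+|m_2|=o(N).$$

For constant ratios, and for almost square matrices, $m$ is bounded. The letter $C$ denotes constants depending only on $\beta$, the $\alpha_s$ and the walls. Any term with a coefficient $\alpha_s=0$ is omitted, and sums over $k$ run over $k\ge1$.

We write (2) as $e^{-\beta F/2}\prod_i g(\lambda_i)$, where

$$F=N\sum_iV(\lambda_i)-\sum_{i\ne j}\log|\lambda_i-\lambda_j|,\qquad V(x)=-\alpha_1\log x-\alpha_2\log(1-x),$$

and $g(x)=x^{\frac\beta2(m_1+1)-1}(1-x)^{\frac\beta2(m_2+1)-1}$. Then

$$P_N(\zeta_1,\zeta_2)=\frac{Z(\zeta_1,\zeta_2)}{Z(0,1)},\qquad Z(\zeta_1,\zeta_2)=\int_{[\zeta_1,\zeta_2]^N}e^{-\beta F/2}\prod_i g(\lambda_i)\,d\lambda_i. \tag{3}$$

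Fix $\kappa>0$ such that $\kappa\alpha_s\ge\beta/2$ whenever $\alpha_s>0$. Since $m_s\ge0$ when $\alpha_s=0$, the factor $g$ satisfies

$$|\log g(x)|\le Cm\,|\log(x(1-x))|,\qquad g(x)\le e^{\kappa mV(x)}[x(1-x)]^{\beta/2-1}. \tag{4}$$

We now define the expressions that appear in the results. The natural boundaries are

$$\zeta_\pm=\sigma^{-2}\Big(\sqrt{(1+\alpha_1)(\sigma-1)}\pm\sqrt{1+\alpha_2}\Big)^2. \tag{5}$$

For $0\le a<b\le1$, let

$$r=\frac{b-a}4,\qquad A_1=\frac{\sqrt a+\sqrt b}2,\qquad A_2=\frac{\sqrt{1-a}+\sqrt{1-b}}2.$$

The density and the action found in [1] are

$$f_*(x)=\frac{h(x)\,1_{a<x<b}}{2\pi\sqrt{(x-a)(b-x)}},\qquad h(x)=\sigma-\alpha_1\frac{\sqrt{ab}}x-\alpha_2\frac{\sqrt{(1-a)(1-b)}}{1-x}, \tag{6}$$

$$\begin{aligned}S(a,b)={}&-\log r-\sigma(\alpha_1\log A_1+\alpha_2\log A_2)+\frac{\alpha_1^2}2\log\sqrt{ab}\\&+\frac{\alpha_2^2}2\log\sqrt{(1-a)(1-b)}+\alpha_1\alpha_2\log\frac{\sqrt{b(1-a)}+\sqrt{a(1-b)}}2.\end{aligned} \tag{7}$$

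We write $\mu=f_*(x)\,dx$, and $\nu_N=N^{-1}\sum_i\delta_{\lambda_i}$ for the empirical measure.

## 3. Analytics: the Coulomb gas in Fourier modes

### 3.1. The support

Consider the concave function

$$G(a,b)=\log r+\alpha_1\log A_1+\alpha_2\log A_2.$$

**Lemma 1.** *The function $G$ has a unique maximizer on $\zeta_1\le a<b\le\zeta_2$. At this point $a>0$ if $\alpha_1>0$, and $b<1$ if $\alpha_2>0$. Moreover, $h>0$ on $(a,b)$ and $h<0$ on $(\zeta_1,a)\cup(b,\zeta_2)$.*

*Proof.* If $\alpha_1=\alpha_2=0$, the maximizer is $(\zeta_1,\zeta_2)$ and $h=2$. Otherwise $G$ and $h$ are strictly concave. Since $G\to-\infty$ as $b-a\to0$, there is a unique maximizer. Differentiation gives

$$\partial_aG=-\frac{h(a)}{2(b-a)},\qquad \partial_bG=\frac{h(b)}{2(b-a)}. \tag{8}$$

If $\alpha_1>0$, then $\partial_aG\to+\infty$ as $a\to0$, so $a>0$ at the maximum. Likewise $b<1$ if $\alpha_2>0$.

Either endpoint can be moved inwards, so $h(a),h(b)\ge0$. An endpoint that is not at its wall can also be moved outwards, so $h$ vanishes there. The stated signs now follow from the strict concavity of $h$. ∎

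From now on $(a,b)$ is this maximizer, $G=G(a,b)$ and $S=S(a,b)$.

### 3.2. The potential and the action

For real $x$, define $z=z(x)$ and $t_k(x)$ by

$$x=\frac{a+b}2+r\Big(z+\frac1z\Big),\quad |z|\le1,\quad \operatorname{Im}z\ge0,\qquad t_k(x)=\operatorname{Re}z^k.$$

These functions are continuous, and $z\ne0$. On $[a,b]$ we have $z=e^{i\theta}$ with $0\le\theta\le\pi$, and $t_k=\cos k\theta$ is a polynomial of degree $k$ in $x$. Outside $[a,b]$, $z$ is real and $|z|$ decreases strictly as $x$ moves away. With $w=z(y)$, subtraction gives

$$|x-y|=\frac r{|zw|}\,|z-w|\,|1-zw|. \tag{9}$$

The points $0$ and $1$ correspond to

$$p_1=z(0)=-\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad p_2=z(1)=\frac{\sqrt{1-a}-\sqrt{1-b}}{\sqrt{1-a}+\sqrt{1-b}}.$$

Thus $|p_s|=r/A_s^2$, and $|p_s|<1$ whenever $\alpha_s>0$. Also

$$1-p_1^2=\frac{\sqrt{ab}}{A_1^2},\quad 1-p_2^2=\frac{\sqrt{(1-a)(1-b)}}{A_2^2},\quad 1-p_1p_2=\frac{\sqrt{b(1-a)}+\sqrt{a(1-b)}}{2A_1A_2}. \tag{10}$$

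Define

$$\mu_k=-\tfrac12(\alpha_1p_1^k+\alpha_2p_2^k),\qquad W(x)=\sigma\log|z|+\sum_s\alpha_s\log\left|\frac{1-p_sz}{z-p_s}\right|. \tag{11}$$

Note that $\sum_k|\mu_k|<\infty$.

**Lemma 2.** *The measure $\mu$ is a probability measure with $\int t_k\,d\mu=\mu_k$. On $[0,1]$,*

$$u(x):=\int\log|x-y|\,d\mu(y)=\log\frac r{|z|}-2\sum_k\frac{\mu_k}k\,t_k(x),\qquad V=2u-2G+W. \tag{12}$$

*The function $W$ vanishes on $[a,b]$ and increases strictly as $x$ moves away from $[a,b]$ within $[\zeta_1,\zeta_2]$. Finally,*

$$\int(V-u)\,d\mu=\log r-2G-2\sum_k\frac{\mu_k^2}k=S. \tag{13}$$

*Proof.* Taking $y=0$ and $y=1$ in (9) gives

$$x=A_1^2\frac{|z-p_1||1-p_1z|}{|z|},\qquad 1-x=A_2^2\frac{|z-p_2||1-p_2z|}{|z|}. \tag{14}$$

By (10), on $[a,b]$ the two fractions in $h$ are therefore the Poisson kernels

$$\frac{1-p_s^2}{|1-p_se^{i\theta}|^2}=1+2\sum_kp_s^k\cos k\theta.$$

Hence, in the variable $\theta$, the density of $\mu$ is $h/(2\pi)=\pi^{-1}(1+2\sum_k\mu_k\cos k\theta)$. It is nonnegative by Lemma 1, and the first claim follows.

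If $w=e^{i\theta}$, then $|z-w|=|1-z\bar w|$. Expanding the logarithms in (9) gives

$$\log|x-y|=\log\frac r{|z|}-2\sum_k\frac{t_k(x)\cos k\theta}k\qquad\text{in }L^2(d\theta).$$

Integration against $\mu$ proves the series for $u$. Its sum is $\log(r/|z|)-\sum_s\alpha_s\log|1-p_sz|$. Substituting (14) into $V$ now gives $V=2u-2G+W$.

It is clear from (11) that $W=0$ when $|z|=1$. For $x\in(0,1)\setminus[a,b]$ we have $z<p_1<0$ or $z>p_2>0$, so $(z-p_s)/z>0$. Then (10) and (14) give

$$\frac{dW}{d\log|z|}=\sigma-\sum_s\alpha_s\frac{(1-p_s^2)\,z}{(z-p_s)(1-p_sz)}=h(x).$$

The monotonicity of $W$ follows from Lemma 1.

The first equality in (13) follows from (12), since $V-u=u-2G$ on $[a,b]$. For the second, insert (10) into

$$-2\sum_k\frac{\mu_k^2}k=\frac12\sum_{s,s'}\alpha_s\alpha_{s'}\log(1-p_sp_{s'})$$

and compare with (7). ∎

By (12), $V-W$ is bounded on $[0,1]$. Thus (4) implies

$$\int_0^1g(x)\,e^{-\kappa mW(x)}\,dx\le e^{Cm}. \tag{15}$$

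### 3.3. Completing the square

Put $T_k=\sum_it_k(\lambda_i)$ and $D_k=T_k-N\mu_k$.

**Lemma 3.** *Let $N\ge2$ and $\rho=1-1/N$. For all distinct $\lambda_1,\dots,\lambda_N\in(0,1)$,*

$$F\ge N^2S-N\log N-CN+N\sum_iW(\lambda_i)+\sum_k\frac{\rho^k}kD_k^2. \tag{16}$$

*Proof.* For $z,w,v$ in the closed unit disc and any $0<\rho<1$,

$$|1-z\bar w|^2-|z-w|^2=(1-|z|^2)(1-|w|^2)\ge0,$$

$$|1-\rho v|^2-\rho|1-v|^2=(1-\rho)(1-\rho|v|^2)\ge0.$$

Therefore $|z-w||1-zw|\le\rho^{-1}|1-\rho z\bar w||1-\rho zw|$. Taking logarithms in (9), we obtain for all real $x,y$

$$\log|x-y|\le\log\frac r{\rho|zw|}-2\sum_k\frac{\rho^k}k\,t_k(x)t_k(y). \tag{17}$$

Now take $\rho=1-1/N$ and sum over pairs. With $\Lambda=-\sum_i\log|z(\lambda_i)|\ge0$,

$$\sum_{i\ne j}\log|\lambda_i-\lambda_j|\le N^2\log r+2N\Lambda-2\sum_k\frac{\rho^k}kT_k^2+R+CN,$$

where $R=2\sum_k\frac{\rho^k}k\sum_it_k(\lambda_i)^2$ accounts for the missing diagonal. On the other hand, (12) gives

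$$N\sum_iV(\lambda_i)=2N^2(\log r-G)+2N\Lambda-4N\sum_k\frac{\mu_kT_k}k+N\sum_iW(\lambda_i).$$

On subtraction $\Lambda$ cancels, leaving

$$F\ge N^2(\log r-2G)+N\sum_iW(\lambda_i)+2\sum_k\frac{\rho^kT_k^2-2N\mu_kT_k}k-R-CN.$$

Since $|T_k|\le N$ and $1-\rho^k\le k/N$,

$$\begin{aligned}\rho^kT_k^2-2N\mu_kT_k&=\rho^kD_k^2-\rho^kN^2\mu_k^2-2N(1-\rho^k)\mu_kT_k\\&\ge\rho^kD_k^2-N^2\mu_k^2-2Nk|\mu_k|.\end{aligned}$$

Together with (13), this yields

$$F\ge N^2S+N\sum_iW(\lambda_i)+2\sum_k\frac{\rho^k}kD_k^2-R-CN. \tag{18}$$

It remains to bound $R$. Since $\sum_k\rho^k/k=\log N$, we have $R\le2N\log N$, which would suffice at leading order. For the sharper bound, use $2t_k^2=|z|^{2k}+t_{2k}\le1+t_{2k}$ and $\sum_k(\rho^k-\rho^{2k})/k=\log(1+\rho)\le1$. These give

$$R\le N\log N+N+\sum_k\frac{\rho^{2k}}kT_{2k}\le N\log N+N+\sum_k\frac{\rho^k}k\,2|T_k|.$$

As $2|T_k|\le D_k^2+1+2N|\mu_k|$, we get $R\le N\log N+CN+\sum_k\rho^kD_k^2/k$. Inserting this into (18) proves (16). ∎

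### 3.4. The partition function

**Proposition 4.** *As $N\to\infty$,*

$$\log Z(\zeta_1,\zeta_2)=-\frac\beta2\big(N^2S-N\log N\big)+O(mN). \tag{19}$$

*For each weak neighbourhood $\mathcal O$ of $\mu$ there is $c>0$ such that, for large $N$,*

$$\operatorname{Prob}\big[\nu_N\notin\mathcal O\ \big|\ \zeta_1\le\lambda_{\min},\ \lambda_{\max}\le\zeta_2\big]\le e^{-cN^2}. \tag{20}$$

*Proof. Lower bound.* Divide $[a,b]$ into consecutive intervals $I_1,\dots,I_N$ of $\mu$-mass $1/N$. Let $\mathbb E_*$ denote expectation over independent $\lambda_i$ with densities $Nf_*1_{I_i}$. Restrict the integral (3) to the $N!$ permutations of $I_1\times\dots\times I_N$. Jensen's inequality gives

$$\log Z\ge\log\frac{N!}{N^N}-\frac\beta2\,\mathbb E_*F+N\int\log\frac g{f_*}\,d\mu.$$

The first term is at least $-N$. The last is at least $-CmN$, by (4) and the bound $f_*\le C[(x-a)(b-x)]^{-1/2}$. By (13) and the inequality of arithmetic and geometric means,

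$$\mathbb E_*F=N^2S+\sum_iN^2\iint_{I_i\times I_i}\log|x-y|\,d\mu\,d\mu\le N^2S+\sum_i\log|I_i|\le N^2S-N\log N.$$

This proves the lower bound in (19).

*Upper bound.* For probability measures $\nu$ on $[\zeta_1,\zeta_2]$, let

$$Q(\nu)=\frac12\int W\,d\nu+\sum_k\frac{2^{-k}}k\Big(\int t_k\,d\nu-\mu_k\Big)^2\ge0.$$

Since $\rho\ge1/2$, Lemma 3 gives

$$e^{-\beta F/2}\le e^{-\frac\beta2(N^2S-N\log N)+CN}\;e^{-\frac\beta2N^2Q(\nu_N)}\prod_ie^{-\frac\beta4NW(\lambda_i)}. \tag{21}$$

For large $N$ we have $\beta N/4\ge\kappa m$, so $\int_{\zeta_1}^{\zeta_2}g\,e^{-\beta NW/4}\,dx\le e^{Cm}$ by (15). Dropping $Q$ and integrating (21) proves the upper bound in (19).

*Concentration.* If $Q(\nu)=0$, then $\nu$ is carried by $[a,b]$ and has the same polynomial moments as $\mu$. Hence $\nu=\mu$. The functional $Q$ is weakly lower semicontinuous, so it has a positive lower bound on the compact complement of any open neighbourhood $\mathcal O$ of $\mu$. Integrate (21) over $\{\nu_N\notin\mathcal O\}$ and divide by the lower bound for $Z$. Since $mN=o(N^2)$, this gives (20). ∎

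## 4. The constrained spectral density

It remains to locate the maximizer $(a,b)$. We use repeatedly that a local maximum of the concave function $G$ is global.

For $0<\zeta<1$, let $U(\zeta)$ maximize $G(\zeta,\cdot)$ on $(\zeta,1]$, and let $L(\zeta)$ maximize $G(\cdot,\zeta)$ on $[0,\zeta)$. By (8), the critical point equation in both problems is

$$\alpha_1\sqrt{\frac\zeta x}+\alpha_2\sqrt{\frac{1-\zeta}{1-x}}=\sigma. \tag{22}$$

If $\alpha_2>0$, strict concavity and the signs of (8) at the endpoints show that $U(\zeta)$ is the unique solution in $(\zeta,1)$. If $\alpha_2=0$, then $\partial_bG>0$ and $U(\zeta)=1$. Similarly, $L(\zeta)$ is the unique solution in $(0,\zeta)$ if $\alpha_1>0$, and $L(\zeta)=0$ otherwise.

### 4.1. Case 1: $\zeta_1\le\zeta_-$ and $\zeta_2\ge\zeta_+$ – no wall is effective

From (5),

$$1-\zeta_\pm=\sigma^{-2}\Big(\sqrt{(1+\alpha_2)(\sigma-1)}\mp\sqrt{1+\alpha_1}\Big)^2.$$

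Multiplying out gives $\sqrt{\zeta_-\zeta_+}=\alpha_1/\sigma$ and $\sqrt{(1-\zeta_-)(1-\zeta_+)}=\alpha_2/\sigma$. For the pair $(\zeta_-,\zeta_+)$, therefore,

$$h(x)=\sigma\,\frac{(x-\zeta_-)(\zeta_+-x)}{x(1-x)}.$$

By (8), either $\partial_aG=0$ at this pair, or $\zeta_-=0$ and $\partial_aG\le0$. The corresponding condition holds in $b$. Thus $(\zeta_-,\zeta_+)$ maximizes $G$ on all of $0\le a<b\le1$. It lies between the walls, so $(a,b)=(\zeta_-,\zeta_+)$, and (6) is Wachter's density [2].

### 4.2. Case 2: $\zeta_1>\zeta_-$ and $\zeta_2\ge U(\zeta_1)$ – the lower wall is effective

First take the walls $(\zeta_1,1)$. A maximizer with $a>\zeta_1$ would be a local maximum without walls, and so would equal $(\zeta_-,\zeta_+)$. This contradicts $\zeta_1>\zeta_-$. Hence $(a,b)=(\zeta_1,U(\zeta_1))$. This pair remains admissible, and therefore maximal, for every $\zeta_2\ge U(\zeta_1)$.

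### 4.3. Case 3: $\zeta_2<\zeta_+$ and $\zeta_1\le L(\zeta_2)$ – the upper wall is effective

The same argument, starting with the walls $(0,\zeta_2)$, gives $(a,b)=(L(\zeta_2),\zeta_2)$.

### 4.4. Case 4: all other positions – both walls are effective

Suppose $b<\zeta_2$. Then $(a,b)$ is also the maximizer for the walls $(\zeta_1,1)$. Thus $b=\zeta_+$ if $\zeta_1\le\zeta_-$, and $b=U(\zeta_1)$ otherwise, which places us in Case 1 or 2. Likewise, $a>\zeta_1$ places us in Case 1 or 3. In every remaining case, $(a,b)=(\zeta_1,\zeta_2)$.

### 4.5. Summary: the joint distribution of the extreme eigenvalues

Apply Proposition 4 to the numerator and the denominator of (3). The terms $N\log N$ cancel, and we have proved the following.

**Theorem 1.** *Fix $\beta>0$ and $0\le\zeta_1<\zeta_2\le1$. Suppose that $M_s\ge N$ and $M_s/N\to1+\alpha_s<\infty$ for $s=1,2$. Let*

$$(a,b)=\begin{cases}(\zeta_-,\zeta_+),&\zeta_1\le\zeta_-,\ \zeta_2\ge\zeta_+,\\(\zeta_1,U(\zeta_1)),&\zeta_1>\zeta_-,\ \zeta_2\ge U(\zeta_1),\\(L(\zeta_2),\zeta_2),&\zeta_2<\zeta_+,\ \zeta_1\le L(\zeta_2),\\(\zeta_1,\zeta_2),&\text{otherwise.}\end{cases}$$

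*Then, with $S$ given by (7),*

$$\log\operatorname{Prob}[\lambda_{\min}\ge\zeta_1,\ \lambda_{\max}\le\zeta_2]=-\frac{\beta N^2}2\big[S(a,b)-S(\zeta_-,\zeta_+)\big]+O(mN).$$

*The error is always $o(N^2)$, and it is $O(N)$ if $M_s=(1+\alpha_s)N+O(1)$ for $s=1,2$. Conditionally on this event, the empirical measure converges weakly in probability to the density (6), with the bound (20).*

Taking $\zeta_2=1$ or $\zeta_1=0$ gives the two rate functions of speed $\beta N^2$:

$$\Phi_+^{(\min)}(x)=\tfrac12\big[S(\zeta_-+x,U(\zeta_-+x))-S(\zeta_-,\zeta_+)\big],\qquad 0<x<1-\zeta_-,$$

$$\Phi_-^{(\max)}(x)=\tfrac12\big[S(L(\zeta_+-x),\zeta_+-x)-S(\zeta_-,\zeta_+)\big],\qquad 0<x<\zeta_+.$$

## 5. The remaining rate functions – deviations of speed $N$

In this section the walls are $(0,1)$. Thus $(a,b)=(\zeta_-,\zeta_+)$, and $W\ge0$ on $[0,1]$.

### 5.1. The cost of one outlier

**Proposition 5.** *For every closed interval $I\subset[0,1]$ of positive length,*

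$$\lim_{N\to\infty}\frac1N\log\operatorname{Prob}[\lambda_i\in I\text{ for some }i]=-\frac\beta2\min_IW.$$

*Proof.* Given $\lambda_2,\dots,\lambda_N$, the probability that $\lambda_1\in I$ is $K(I)/K([0,1])$, where

$$K(I)=\int_Ig(x)\,e^{-\frac\beta2N[V(x)-2u_N(x)]}\,dx,\qquad u_N(x)=\frac1N\sum_{j\ge2}\log|x-\lambda_j|.$$

We claim that along any deterministic sequence of configurations with $N\to\infty$ and $\nu_N\to\mu$,

$$\frac2{\beta N}\log K(I)\longrightarrow2G-\min_IW. \tag{23}$$

For the upper bound, apply (17) with $\rho$ fixed. Since $\int\log|z|\,d\mu=0$, uniformly in $x\in[0,1]$ we have

$$u_N(x)\le\log\frac r{\rho|z|}-2\sum_k\frac{\rho^k\mu_k}k\,t_k(x)+o(1).$$

Letting $\rho\to1$ shows that $u_N\le u+o(1)$ uniformly. By (12) and (15),

$$K(I)\le e^{\beta NG+o(N)}\int_Ig\,e^{-\beta NW/2}\,dx\le\exp\Big(\beta NG-\big(\tfrac\beta2N-\kappa m\big)\min_IW+o(N)\Big).$$

For the lower bound, apply Jensen's inequality on a compact interval $I'\subset I\cap(0,1)$ of positive length. The function $y\mapsto\int_{I'}\log|x-y|\,dx$ is continuous, so $\int_{I'}u_N\to\int_{I'}u$. Also $\log g=o(N)$ uniformly on $I'$. Hence

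$$\liminf\frac2{\beta N}\log K(I)\ge2G-\frac1{|I'|}\int_{I'}W\,dx.$$

Shrinking $I'$ towards a minimum point of $W$ in $I$ proves (23).

Since (23) holds along every such sequence, for each $\varepsilon>0$ there is a neighbourhood $\mathcal O$ of $\mu$ such that

$$\left|\frac1N\log\frac{K(I)}{K([0,1])}+\frac\beta2\min_IW\right|\le\varepsilon$$

whenever $N$ is large and $\nu_N\in\mathcal O$. The ratio is always at most $1$, and by (20) the event $\nu_N\notin\mathcal O$ has probability at most $e^{-cN^2}$. Taking expectations proves the stated limit for $\operatorname{Prob}[\lambda_1\in I]$. By symmetry, the probability that some eigenvalue lies in $I$ is between this quantity and $N$ times it. ∎

### 5.2. The rate functions $\Phi_+^{(\max)}$ and $\Phi_-^{(\min)}$

Take $I=[\zeta_++x,1]$ or $I=[0,\zeta_--x]$. By Lemma 2, the minimum of $W$ is attained at $\zeta_\pm\pm x$. Put

$$\tau=\sqrt{\frac x{x+\zeta_+-\zeta_-}},\qquad q_1=\sqrt{\frac{\zeta_-}{\zeta_+}},\qquad q_2=\sqrt{\frac{1-\zeta_-}{1-\zeta_+}}.$$

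Then $z(\zeta_\pm\pm x)=\pm\frac{1-\tau}{1+\tau}$. For $\alpha_s>0$ we have $q_s=\frac{1+p_s}{1-p_s}$, and so

$$\left|\frac{1-p_sz}{z-p_s}\right|=\frac{1+q_s^{\pm1}\tau}{1-q_s^{\pm1}\tau}.$$

Substituting into (11) gives the following.

**Theorem 2.** *Fix $\beta>0$, and suppose that $M_s\ge N$ and $M_s/N\to1+\alpha_s<\infty$ for $s=1,2$. Then*

$$\log\operatorname{Prob}[\lambda_{\max}\ge\zeta_++x]=-\beta N\,\Phi_+^{(\max)}(x)+o(N),\qquad0\le x<1-\zeta_+,$$

$$\log\operatorname{Prob}[\lambda_{\min}\le\zeta_--x]=-\beta N\,\Phi_-^{(\min)}(x)+o(N),\qquad0\le x<\zeta_-,$$

*where*

$$\begin{aligned}\Phi_+^{(\max)}(x)&=\alpha_1\operatorname{artanh}(q_1\tau)+\alpha_2\operatorname{artanh}(q_2\tau)-\sigma\operatorname{artanh}\tau,\\ \Phi_-^{(\min)}(x)&=\alpha_1\operatorname{artanh}(\tau/q_1)+\alpha_2\operatorname{artanh}(\tau/q_2)-\sigma\operatorname{artanh}\tau.\end{aligned} \tag{24}$$

The first range of $x$ is empty when $\alpha_2=0$, and the second when $\alpha_1=0$.

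## 6. Summary and conclusions

We have proved the formulas of [1] for the joint distribution, the constrained density and the four rate functions, for fixed $\beta>0$ and finite limiting dimension ratios. The same estimate covers soft edges, hard edges and walls placed exactly at a natural boundary.

The computations are short because the function $h$ plays three roles. Its endpoint values give the gradient of $G$, its values on the support give the density, and its values outside give the derivative of the outlier cost $W$. The passage from these identities to probabilities rests on the pointwise inequality (17) and on Jensen's inequality. The method does not determine the coefficient of the $O(N)$ correction.

## Appendix. Comparison with the expressions in [1]

*The moving edges.* Put $y=\sqrt x$, $B_1=\alpha_1\sqrt\zeta/\sigma$ and $B_2=\alpha_2\sqrt{1-\zeta}/\sigma$. Rearranging and squaring (22) gives the quartic of [1],

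$$(y-B_1)^2(1-y^2)=B_2^2y^2.$$

For $\alpha_1,\alpha_2>0$, its real roots with $y>B_1$ correspond exactly to the solutions of (22). Hence $\sqrt{U(\zeta)}$ is the largest real root and $\sqrt{L(\zeta)}$ is the second largest.

*The densities with one effective wall.* The quadratic $x(1-x)h(x)$ has leading coefficient $-\sigma$, and the product of its roots is $\alpha_1\sqrt{ab}/\sigma$. In Case 2 its roots are therefore $b$ and $(\alpha_1/\sigma)\sqrt{a/b}$. In Case 3, with $\alpha_1>0$, they are $a$ and $(\alpha_1/\sigma)\sqrt{b/a}$. This gives the factorized densities of [1].

*The rate functions of speed $N$.* Put $\xi=\sqrt{x/(\zeta_+-\zeta_-)}$ and $\eta=\sqrt{1+\xi^2}$, so that $\tau=\xi/\eta$. Then

$$\operatorname{artanh}\tau=\log(\eta+\xi),\qquad \operatorname{artanh}(q\tau)=\tfrac12\log(\eta^2-q^2\xi^2)-\log(\eta-q\xi).$$

For $q=q_1,\ q_2,\ 1/q_1,\ 1/q_2$, the quantity $\eta^2-q^2\xi^2$ equals respectively

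$$1+\frac x{\zeta_+},\qquad1-\frac x{1-\zeta_+},\qquad1-\frac x{\zeta_-},\qquad1+\frac x{1-\zeta_-}.$$

With these substitutions, (24) becomes the pair of formulas in [1, Section 5].
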